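# The bimodal query attains the exact power envelope of label-efficient two-sample testing in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In label-efficient two-sample testing, the features of a pool are visible but only a fraction $\kappa$ of the group labels can be bought. Li, Dasarathy, Natesan Ramamurthy and Berisha showed that, when the posterior class probabilities are known, querying at their two extremes minimizes the limit of the Friedman–Rafsky statistic over i.i.d. designs. We prove an optimality theorem that needs no knowledge of the posterior, concerns the power itself, and covers all adaptive query schemes and all tests. For populations that differ in an unknown subspace of high-dimensional Gaussian noise, the minimax power tends to $\Phi(\lambda\sqrt{v(\kappa)}-z_\alpha)$. Here $\lambda$ is the signal strength, and $v(\kappa)$ is given by a one-dimensional recursion. A sequential bimodal query attains this power, although the direction of the difference cannot be estimated even from all the labels. Its Type I error is controlled at every sample size and under every null distribution. Training the classifier only once is strictly suboptimal for every $\kappa$.

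## 1 Introduction

A two-sample test decides whether two groups of measurements have the same distribution. Writing $S$ for a measurement and $Z\in\{0,1\}$ for its group, the question is whether $S$ and $Z$ are independent. In many studies $S$ is cheap and $Z$ is expensive, as when a digital biomarker is validated against a brain scan. The analyst must then choose which labels to buy.

Li et al. (2022) formulated this problem and proposed the *bimodal query*: fit a classifier, and label the points it assigns most confidently to either group. Their main justification is their Theorem 2. Among i.i.d. designs with fixed class proportions, the limiting Friedman–Rafsky (FR) statistic is minimized by a design supported on the two extremes of the posterior. The theorem takes the posterior as given and optimizes one statistic. It leaves open how much power any procedure can have when the posterior is unknown.

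This matters most in high dimension, where a difference can be detected with far fewer labels than are needed to locate it. At the detection threshold no estimator finds the direction of the difference, so an argument that relies on locating the extremes of the posterior is unavailable.

**Contributions.** We solve the design problem at this threshold, with exact constants, for every label fraction $\kappa\in(0,1)$.

- We find the largest limiting power over all adaptive schemes and all tests, and show that a sequential bimodal query attains it (Theorems 1 and 2).
- We show that non-adaptive schemes, and schemes that train once, have strictly smaller power. As $\kappa\to0$, the optimal information constant is $v(\kappa)\sim\log(1/\kappa)$, and training once retains at most half of it (Theorem 3).
- Our test has level $\alpha$ in finite samples under the full nonparametric null (Theorem 4).

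These conclusions need a model for the alternative, which the theorem of Li et al. (2022) does not. The minimax statement assumes Gaussian noise. Theorem 5 gives the same envelope, in average power, for non-Gaussian features.

**Related literature.** The closest work is Li et al. (2024), reviewed by Li, Berisha and Dasarathy (2025). They refit the classifier after each query and build an anytime-valid test. They show that a bimodal query that converges to the true extremes can maximize the limiting mutual information, and they give a finite-sample comparison with uniform querying. We take the idea of refitting from them, but that convergence is not available in our regime.

Hsu and Shekhar (2025) sample adaptively from several data sources. Balcan et al. (2012) and Black and Ye (2025) bound the order of the query complexity in related testing problems. A recent preprint (arXiv:2612.49824) compares preassigned and pilot-based budgets in a model with replicated measurements. With all labels observed, high-dimensional mean testing is classical (Bai and Saranadasa, 1996; Ingster and Suslina, 2003; Chen and Qin, 2010). Gaussian limit experiments for adaptive designs in finite-dimensional models appear in Hirano and Porter (2023). We know of no earlier exact power envelope for the present high-dimensional problem.

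Our limiting object comes from the inverse first-passage problem (Anulova, 1980; Ekström and Janson, 2016), which is linked to constrained optimal stopping (Beiglböck et al., 2018). The "diffuse, then trim" recursion and its comparison principle are established tools for particle systems with selection (Carinci et al., 2016; De Masi et al., 2019; Klump, 2023). There the particles are driven by independent noises. Here one label moves all $n$ particles, and the scheme knows the coefficients of every move in advance. The main step is to show that this knowledge cannot be exploited.

## 2 Problem Statement

Let $(S_i,Z_i)_{i=1}^n$ be i.i.d. from a law $P$ on $\mathbb R^d\times\{0,1\}$. We test
$$H_0:\ S\text{ and }Z\text{ are independent}$$
at level $\alpha\in(0,1)$. The label budget is $m=2\lfloor\kappa n/2\rfloor$, with $\kappa\in(0,1)$ fixed.

A *query scheme* selects distinct indices $I_1,\dots,I_m$ and observes their labels. Each index may depend on the whole pool, a random seed and all earlier answers. A *procedure* is a scheme followed by any decision rule.

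Fix a class prior $\pi\in(0,1)$ and put
$$Y=\frac{Z-\pi}{\sqrt{\pi(1-\pi)}},\qquad P_0=\mathcal N(0,\mathrm{Id}_d)\otimes\mathrm{Bernoulli}(\pi).$$
Limits are taken as $n\to\infty$ and $d=d_n\to\infty$. Power is evaluated at the following alternatives.

**Assumption 1.** The laws $P=P_n$ satisfy $P(Z=1)=\pi$ and $\mathrm E S=0$. Let
$$\theta=\mathrm E[YS]=\sqrt{\pi(1-\pi)}\,\big(\mathrm E[S\mid Z=1]-\mathrm E[S\mid Z=0]\big).$$

1. $dP/dP_0=1+\psi$, where $\psi(s,z)$ depends on $s$ only through its projection on a subspace of dimension $d_0=o(\sqrt d)$.
2. $\mathrm E_0\psi^2\le C_0|\theta|^2\le C_0^2$ for a constant $C_0$.
3. $m|\theta|^2/\sqrt d\to\lambda\in[0,\infty)$.

No parametric form is imposed inside the subspace. Conditions 1 and 2 hold for the location model $S\mid Z\sim\mathcal N(Y\theta,\mathrm{Id}_d)$ with $|\theta|$ bounded, which is the model in the dimension experiment of Li et al. (2022). They also hold for logistic regression without intercept on standard Gaussian features. The dimension may grow arbitrarily slowly or be as large as order $n^2$.

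For an orthogonal matrix $O$, let $P^O$ be the law of $(OS,Z)$, and let $dO$ denote Haar probability measure. We write $N$ for a standard normal variable, $\Phi$ for its distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\mathcal N_\tau=\mathcal N(0,\tau)$.

## 3 A framework for optimal label-efficient testing

The test has three stages. The **first stage** computes weights from $\kappa$ and $m$ alone. For an integer $R\ge1$, start with $\nu_0=\delta_0$ and define, for $k=1,\dots,R$,
$$\tilde\nu_k=\nu_{k-1}*\mathcal N_{1/R},\qquad \nu_k=\tilde\nu_k\text{ with mass }\tfrac{\kappa}{2R}\text{ removed from each tail}.\tag{1}$$
The function $b_R:(0,1]\to(0,\infty)$ records where mass is removed:
$$\tilde\nu_k\big((b_R(\tau),\infty)\big)=\frac\kappa2\Big(\tau-\frac{k-1}R\Big),\qquad \frac{k-1}R<\tau\le\frac kR.$$

The **second stage** runs the bimodal query with a nearest-centroid classifier, refitted after each pair of labels. The **third stage** tests whether the high-scoring member of a pair tends to have label one.

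> **Algorithm 1.** Input: the pool, $\kappa$ and $\alpha$.
>
> **First stage: weights.** With $R=m/2$, set $w_r=R\int_{(r-1)/R}^{r/R}b_R(\tau)\,d\tau$ for $r=1,\dots,m/2$.
>
> **Second stage: sequential bimodal query.** For $r=1,\dots,m/2$, let $t=2r-2$ and give each unqueried $j$ the score
> $$\sum_{l\le t}(Z_{I_l}-\bar Z_t)\langle S_j,S_{I_l}\rangle,$$
> where $\bar Z_t$ is the mean of the labels seen so far. The empty sum is zero. Query a point $I_{2r-1}$ of highest score and a different point $I_{2r}$ of lowest score, breaking ties by index. Set $D_r=Z_{I_{2r-1}}-Z_{I_{2r}}$.
>
> **Third stage: sign-flip test.** Let $p$ be the fraction of $\sigma\in\{\pm1\}^{m/2}$ with $\sum_r\sigma_rw_rD_r\ge\sum_rw_rD_r$. Reject $H_0$ if $p\le\alpha$.

The algorithm does not use $\pi$, $\lambda$, $\psi$ or the subspace.

## 4 Theoretical analysis of the framework

Section 4.1 identifies the quantity that a scheme should maximize, and Section 4.2 converts its maximum into power. Sections 4.3 to 4.5 treat limited adaptivity, Type I error and other feature distributions. All proofs are in the appendices.

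### 4.1 A query scheme that maximizes the information

Continue any scheme after time $m$ by querying the remaining indices in increasing order. This continuation is used only in the analysis. Let $K(s,s')=\langle s,s'\rangle/\sqrt d$, and let $G_{ij}=K(S_i,S_j)$ for $i\ne j$ and $G_{ii}=0$. With $\varepsilon_t=Y_{I_t}$, define for $t\le n$
$$X_j(t)=\frac1{\sqrt m}\sum_{l\le t}\varepsilon_lG_{jI_l},\qquad a_t=\frac{X_{I_t}(t-1)}{\sqrt m},$$
$$T(t)=\sum_{l\le t}a_l\varepsilon_l,\qquad V(t)=\sum_{l\le t}a_l^2.$$
Thus $X_j(t)$ is the normalized score of point $j$ when $\pi$ is known. Appendix B shows that the observed log-likelihood ratio is asymptotically $\lambda T(m)-\lambda^2V(m)/2$. We therefore call $V(m)$ the information collected by the scheme.

**Theorem 1.** *The functions $b_R$ converge in $L^2(0,1)$ to a function $b$ that depends only on $\kappa$. Put*
$$v(\kappa)=\int_0^1b(\tau)^2\,d\tau.$$
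*Under $P_0$ the following hold.*

*(i) Every sequence of query schemes satisfies $V(m)\le v(\kappa)+o_P(1)$.*

*(ii) Algorithm 1 satisfies $V(m)\to v(\kappa)$ in probability. More precisely,*
$$\sum_{r\le m/2}\Big[\Big(a_{2r-1}-\frac{w_r}{\sqrt m}\Big)^2+\Big(a_{2r}+\frac{w_r}{\sqrt m}\Big)^2\Big]\to0\quad\text{in probability}.$$

Under every scheme, the scores spread collectively like independent Brownian particles. The sum of their squares, each frozen when its point is queried, is asymptotically the same for all schemes. Maximizing $V(m)$ therefore means keeping the unqueried scores close to zero, and removing the two extremes does this best.

### 4.2 The power envelope

The next theorem is our main result.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) Algorithm 1 has the same power at every $P^O$, and this power converges to*
$$\Phi\big(\lambda\sqrt{v(\kappa)}-z_\alpha\big).$$

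*(ii) Every sequence of procedures with $\limsup_nP_0(\text{reject})\le\alpha$ satisfies*
$$\limsup_n\ \inf_OP^O(\text{reject})\le\limsup_n\int P^O(\text{reject})\,dO\le\Phi\big(\lambda\sqrt{v(\kappa)}-z_\alpha\big).$$

A competitor in (ii) may know everything about the alternative except its orientation. It may use unlimited computation, and it needs to be valid only at $P_0$.

**Remark 1.** The direction $e=\theta/|\theta|$ cannot be learned in this regime. Any unit vector $\hat e$ computed from all $n$ labeled points has $\int\mathrm E_{P^O}\langle\hat e,Oe\rangle^2\,dO\to0$ (Appendix B). The bimodal query is optimal nevertheless.

**Remark 2.** Theorem 3 of Li et al. (2022) gives a dimension-free rate for the oracle design. Without the oracle, the dimension enters the optimal power exactly through $m|\theta|^2/\sqrt d$. If this ratio tends to zero, no procedure has limiting worst-case power above $\alpha$.

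### 4.3 The cost of training only once

A scheme has *one round* if it fixes all queries before seeing a label. It has *two rounds* if it fixes a first batch of deterministic size, sees those labels, and then fixes the remaining queries. The algorithm of Li et al. (2022) has two rounds, whatever its classifier and training size. Define $h(p)=\mathrm E[N^2\mid|N|>z_{p/2}]$ and
$$v_1=\frac12,\qquad v_2(\kappa)=\frac12+\sup_{0<\gamma<1}\gamma(1-\gamma)\Big[h\Big(\frac{\kappa(1-\gamma)}{1-\kappa\gamma}\Big)-1\Big].$$

**Theorem 3.** *For procedures with one round or two rounds, Theorem 2(ii) holds with $v(\kappa)$ replaced by $v_1$ or $v_2(\kappa)$, respectively. For every $\kappa\in(0,1)$,*
$$v_1<v_2(\kappa)<v(\kappa).$$
*As $\kappa\to0$,*
$$v_2(\kappa)=\Big(\frac12+o(1)\Big)\log\frac1\kappa,\qquad v(\kappa)=\log\frac1\kappa+O\Big(\log\log\frac1\kappa\Big).$$

For every $\lambda>0$, Algorithm 1 thus has strictly larger limiting worst-case power than any level-$\alpha$ version of the original three-stage test. As an illustration, taking $\gamma=1/2$ gives $v(0.1)>1.6$, more than three times the non-adaptive value.

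### 4.4 Type I error

**Theorem 4.** *Under $H_0$, Algorithm 1 rejects with probability at most $\alpha$, for every $n$, $d$, feature distribution and class prior.*

The queried features depend on earlier labels, so we do not permute labels across those features. Our statistic depends only on the labels in the order in which they were queried.

### 4.5 Extensibility to other feature distributions

The proof of Theorem 1 uses only the following property of the kernel.

**Condition (K).** $\mathrm EK(S_1,S_2)^8$ is bounded, and for both $g=K$ and $g=K^2-1$,
$$\mathrm E\big[g(S_1,S_2)g(S_2,S_3)g(S_3,S_4)g(S_4,S_1)\big]\to0.$$

This is a four-cycle condition of the kind used for quasi-random graphs (Chung et al., 1989).

**Theorem 5.** *Let $Q=Q_n$ be a centered law on $\mathbb R^d$ with diagonal covariance $\Sigma$, and suppose that $K(s,s')=\langle s,s'\rangle/\|\Sigma\|_F$ satisfies (K). Let $c_n=(\lambda/(m\|\Sigma\|_F))^{1/2}$ and assume $c_n\sup_{s\in\operatorname{supp}Q}\|s\|_1\to0$. For $\zeta\in\{\pm1\}^d$, let $P^\zeta$ have feature law $Q$ and posterior*
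$$P^\zeta(Z=1\mid s)=\pi+\sqrt{\pi(1-\pi)}\,c_n\langle\zeta,s\rangle.$$
*Then Theorem 1 holds with $P_0=Q\otimes\mathrm{Bernoulli}(\pi)$. The limit and the bounds in Theorems 2 and 3 hold for the power averaged uniformly over $\zeta$.*

The hypotheses hold, for example, if the coordinates are i.i.d. from a fixed bounded law with mean zero and variance one, and $d=o(n^{2/3})$.

## 5 Conclusion

At the high-dimensional detection threshold, the sequential bimodal query is asymptotically optimal among all adaptive procedures, even though the direction of the difference cannot be learned. Refitting is necessary for this optimality. The power results are asymptotic, concern a fixed label fraction, and require a difference in means. Much larger pools, and alternatives with equal means, are not covered.

## References

- S. V. Anulova (1980). On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl.* 25.
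- Z. Bai and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6.
- M.-F. Balcan, E. Blais, A. Blum and L. Yang (2012). Active property testing. *FOCS*.
- J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.
- M. Beiglböck, M. Eder, C. Elgert and U. Schmock (2018). Geometry of distribution-constrained optimal stopping problems. *Probab. Theory Related Fields* 172.
- H. Black and C. Ye (2025). Distribution testing in the presence of arbitrarily dominant noise with verification queries. arXiv:2509.17269.
- G. Carinci, A. De Masi, C. Giardinà and E. Presutti (2016). *Free Boundary Problems in PDEs and Particle Systems*. Springer.
- S. X. Chen and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.
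- F. Chung, R. Graham and R. Wilson (1989). Quasi-random graphs. *Combinatorica* 9.
- A. De Masi, P. Ferrari, E. Presutti and N. Soprano-Loto (2019). Hydrodynamics of the N-BBM process. In *Stochastic Dynamics Out of Equilibrium*. Springer.
- E. Ekström and S. Janson (2016). The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab.* 26.
- P. Hall and C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- K. Hirano and J. Porter (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. Preprint.
- C.-Y. Hsu and S. Shekhar (2025). Active nonparametric two-sample testing by betting on heterogeneous data sources. arXiv:2512.22403.
- Yu. Ingster and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- A. Klump (2023). The inverse first-passage time problem as hydrodynamic limit of a particle system. *Methodol. Comput. Appl. Probab.* 25.
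- W. Li, G. Dasarathy, K. Natesan Ramamurthy and V. Berisha (2022). A label-efficient two-sample test. *UAI*. arXiv:2111.08861.
- W. Li, P. Kadambi, P. Saidi, K. Natesan Ramamurthy, G. Dasarathy and V. Berisha (2024). Active sequential two-sample testing. *TMLR*. arXiv:2301.12616.
- W. Li, V. Berisha and G. Dasarathy (2025). Advanced tutorial: label-efficient two-sample tests. arXiv:2501.03568.
- *Replication and adaptive sampling in tests for representation loss*. arXiv:2612.49824.
- H. Robbins and D. Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41.
- A.-S. Sznitman (1991). Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*.

## Appendix A. Proof of Theorem 1

We work under $P_0$. Constants $C$ do not depend on $n$, $R$ or the scheme, and $\|\cdot\|$ is the operator norm. Let $\mathcal F_t$ be generated by the pool, the seed and $\varepsilon_1,\dots,\varepsilon_t$. The index $I_t$ is $\mathcal F_{t-1}$-measurable and has not been queried before. Hence $\varepsilon_t$ is independent of $\mathcal F_{t-1}$ and has the law of $Y$, which is bounded with mean zero and variance one.

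### A.1 The scores diffuse under every scheme

First we check (K) for Gaussian features. We have $\mathrm EK^8=105\,\mathrm E(|S|^2/d)^4\le105^2$. The four-cycle expectation is the second moment of $\mathrm E[g(S_1,S_2)g(S_2,S_3)\mid S_1,S_3]$. For the two choices of $g$, this conditional expectation equals
$$\frac{\langle S_1,S_3\rangle}d\qquad\text{and}\qquad\Big(\frac{|S_1|^2}d-1\Big)\Big(\frac{|S_3|^2}d-1\Big)+\frac{2\langle S_1,S_3\rangle^2}{d^2}.\tag{2}$$
Both tend to zero in $L^2$. From now on we use only (K).

Let $H_{ij}=G_{ij}^2-1$. In the expansions of $\operatorname{tr}G^4$ and $\operatorname{tr}H^4$, terms with four distinct indices have expectation $o(1)$. The other $O(n^3)$ terms have bounded expectation by Hölder's inequality. Therefore
$$\mathrm E\|G\|^4\le\mathrm E\operatorname{tr}G^4=o(n^4),\qquad\mathrm E\|H\|^4\le\mathrm E\operatorname{tr}H^4=o(n^4).\tag{3}$$

Let $J,J'$ be uniform on $\{1,\dots,n\}$ and independent of each other and of everything else. For any data-dependent index set $A$,
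$$\mathrm E\Big(\frac1m\sum_{i\in A}G_{Ji}^2-\frac{|A|}m\Big)^2=\frac{\mathrm E|H\mathbf 1_A|^2}{nm^2}\le\frac{\mathrm E\|H\|^2}{m^2}\to0,\tag{4}$$
$$\mathrm E\Big(\frac1m\sum_{i\in A}G_{Ji}G_{J'i}\Big)^2=\frac{\mathrm E\sum_{i,i'\in A}\big((G^2)_{ii'}\big)^2}{n^2m^2}\le\frac{\mathrm E\operatorname{tr}G^4}{n^2m^2}\to0.\tag{5}$$
These bounds hold however $A$ is chosen, which is why advance knowledge of the pool gives no advantage.

We use the following form of the martingale central limit theorem (see Hall and Heyde, 1980).

**Lemma 1.** *In a triangular array with filtration $(\mathcal G_l)$, let $\xi_l$ be $\mathcal G_l$-measurable and independent of $\mathcal G_{l-1}$, with a fixed bounded law of mean zero and variance one. Let $y_l$ be $\mathcal G_{l-1}$-measurable vectors of fixed dimension. Suppose $\max_l|y_l|\to0$ and $\sum_ly_ly_l^\top\to\Lambda$ in probability, with $\Lambda$ deterministic. Then the conditional law of $\sum_ly_l\xi_l$ given $\mathcal G_0$ converges weakly, in probability, to $\mathcal N(0,\Lambda)$.*

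*Proof.* Fix a vector $x$ and let $\chi$ be the characteristic function of $\xi_l$. Stop before $|\langle x,y_l\rangle|$ exceeds a small constant or the sum of its squares exceeds $x^\top\Lambda x+1$. This stopping is predictable and occurs with vanishing probability. The stopped product $\prod_le^{i\langle x,y_l\rangle\xi_l}/\chi(\langle x,y_l\rangle)$ is bounded and has conditional mean one. Its denominator tends to $e^{-x^\top\Lambda x/2}$ in probability. The conditional characteristic functions therefore converge. ∎

Let $\operatorname{osc}_j(u,t)=\max_{u\le l,l'\le t}|X_j(l)-X_j(l')|$ and $X_j^*=\max_{t\le n}|X_j(t)|$. In Lemmas 2 to 4, the times $0\le u\le t\le n$ are deterministic and $(t-u)/m\to\Delta$.

**Lemma 2.** *We have $\frac1n\sum_j\mathrm E\operatorname{osc}_j(u,t)^4\le C\Delta^2+o(1)$. Consequently $\frac1n\sum_j\mathrm E(X_j^*)^4\le C$, and $\max_{l\le n}|a_l|\to0$ in probability.*

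*Proof.* Let $A=\{I_{u+1},\dots,I_t\}$. Burkholder's inequality bounds $\mathrm E\operatorname{osc}_j(u,t)^4$ by $C\,\mathrm E(m^{-1}\sum_{i\in A}G_{ji}^2)^2$. Average over $j$ and use (4). The last claim follows from $\sum_la_l^4\le m^{-2}\sum_j(X_j^*)^4$. ∎

**Lemma 3.** *Let $B$ be an $\mathcal F_u$-measurable index set. Put*
$$\mu=\frac1n\sum_{j\in B}\delta_{X_j(u)},\qquad\mu'=\frac1n\sum_{j\in B}\delta_{X_j(t)},\qquad\mathcal D(x)=(\mu'-\mu*\mathcal N_\Delta)\big((-\infty,x]\big).$$
*Then $\mathrm E\int(1+|x|)|\mathcal D(x)|\,dx\to0$. If $\Delta>0$, then also $\mathrm E|\mathcal D(x)|\to0$ for every $x$.*

*Proof.* If $\Delta=0$, the integral is at most $\frac1n\sum_j(1+X_j^*)\operatorname{osc}_j(u,t)$, and Lemma 2 applies.

For $\Delta>0$ we use the two-particle argument for propagation of chaos (Sznitman, 1991). Apply Lemma 1 to $y_l=m^{-1/2}(G_{JI_l},G_{J'I_l})$ for $u<l\le t$, conditionally on $\mathcal F_u$, $J$ and $J'$. By (4) and (5), the covariance condition holds with $\Lambda=\Delta\,\mathrm{Id}_2$. The increments are small because $\mathrm E\max_iG_{Ji}^4/m^2\le Cn/m^2$. Hence the conditional joint distribution function of the increments of $X_J$ and $X_{J'}$ converges uniformly, in probability, to that of two independent $\mathcal N_\Delta$ variables.

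Write $\mathcal D(x)=\frac1n\sum_jU_j$, where
$$U_j=\mathbf 1\{j\in B\}\Big[\mathbf 1\{X_j(t)\le x\}-\Phi\Big(\frac{x-X_j(u)}{\sqrt\Delta}\Big)\Big].$$
Since $B$ and the $X_j(u)$ are $\mathcal F_u$-measurable, $\mathrm E\mathcal D(x)^2=\mathrm EU_JU_{J'}\to0$. The two measures have equal mass, so Lemma 2 and Markov's inequality give $\mathrm E|\mathcal D(x)|\le C\min(1,x^{-4})$. Dominated convergence finishes the proof. ∎

**Lemma 4.** *Let $B$ be $\mathcal F_u$-measurable and contain $A=\{I_{u+1},\dots,I_t\}$. Then*
$$V(t)-V(u)+\frac1m\sum_{j\in B\setminus A}X_j(t)^2=\frac1m\sum_{j\in B}X_j(u)^2+\frac{|B|}m\Delta-\frac{\Delta^2}2+o_P(1).$$

*Proof.* Split $(u,t]$ into $R$ nearly equal windows $(u_{k-1},u_k]$. Let $B_k=B\setminus\{I_{u+1},\dots,I_{u_k}\}$, which is $\mathcal F_{u_k}$-measurable. Lemma 3 and integration by parts give
$$\sum_{j\in B_{k-1}}X_j(u_k)^2=\sum_{j\in B_{k-1}}X_j(u_{k-1})^2+\frac{|B_{k-1}|\Delta}R+o_P(n).$$
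Sum over $k$ and divide by $m$. This gives the stated identity with two changes. The term $\Delta^2/2$ is multiplied by $1-1/R$, and each queried score is evaluated at the end of its window. The second change costs at most
$$\frac2m\sum_jX_j^*\max_k\operatorname{osc}_j(u_{k-1},u_k).$$
By Lemma 2 and Hölder's inequality, this has expectation at most $CR^{-1/4}+o(1)$. Let $n\to\infty$ and then $R\to\infty$. ∎

### A.2 The recursion

Suppose $\varphi(\tau,x)$ is even in $x$ and $\mathrm E\varphi(\tau',x+\sqrt{\tau'-\tau}\,N)=\varphi(\tau,x)$ for $0\le\tau\le\tau'\le1$. The measure removed at step $k$ of (1) is $\frac\kappa2\int_{(k-1)/R}^{k/R}(\delta_{b_R(\tau)}+\delta_{-b_R(\tau)})\,d\tau$. Telescoping gives
$$\kappa\int_0^1\varphi\Big(\frac{\lceil R\tau\rceil}R,b_R(\tau)\Big)d\tau+\int\varphi(1,x)\,\nu_R(dx)=\varphi(0,0).\tag{6}$$
Taking $\varphi=x^2-\tau$, and then $\varphi=\mathrm E(x+\sqrt{1-\tau}\,N)^4\ge x^4$, yields
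$$\|b_R\|_2^2+\frac1\kappa\int x^2\,d\nu_R=\frac1\kappa-\frac12+\frac1{2R},\qquad\|b_R\|_4^4\le\frac3\kappa.\tag{7}$$

For the rest of this appendix, $R$ is fixed while $n\to\infty$. Put $t_k=2\lfloor km/(2R)\rfloor$, let $A_k$ be the set of indices still unqueried at time $t_k$, and define
$$\tilde\mu_k=\frac1n\sum_{j\in A_{k-1}}\delta_{X_j(t_k)},\qquad\mu_k=\frac1n\sum_{j\in A_k}\delta_{X_j(t_k)}.$$

### A.3 An upper bound for every scheme

For a measure $\mu$ and $x>0$, write $\mu[x]=\mu((-x,x])$. We claim that
$$\mathrm E(\mu_k[x]-\nu_k[x])_+\to0\qquad\text{for all }x>0\text{ and }k\le R.\tag{8}$$
This is trivial for $k=0$. The function $g_x(y)=\Pr(|y+N/\sqrt R|\le x)$ decreases to zero on $[0,\infty)$. Thus, for any finite measure $\mu$,
$$(\mu*\mathcal N_{1/R})[x]=\int_0^\infty\mu[y]\,|g_x'(y)|\,dy.$$
If (8) holds for $k-1$, then Lemma 3 and dominated convergence give $\mathrm E(\tilde\mu_k[x]-\tilde\nu_k[x])_+\to0$. Moreover,
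$$\mu_k[x]\le\min\Big(\tilde\mu_k[x],1-\frac{t_k}n\Big),\qquad\nu_k[x]=\min\Big(\tilde\nu_k[x],1-\frac{\kappa k}R\Big),$$
where the equality uses the symmetry of $\tilde\nu_k$. This proves (8) by induction.

The measure $\nu_R$ is supported in $[-b_R(1),b_R(1)]$. By (8),
$$\int x^2\,d\mu_R\ge\int_0^{b_R(1)}2x\Big(1-\frac mn-\mu_R[x]\Big)dx\ge\int x^2\,d\nu_R-o_P(1).$$
Apply Lemma 4 with $u=0$, $t=m$ and $B$ the whole pool, and then use (7):
$$V(m)=\frac1\kappa-\frac12-\frac1\kappa\int x^2\,d\mu_R+o_P(1)\le\|b_R\|_2^2+o_P(1).\tag{9}$$

### A.4 The bimodal query attains the bound

The next lemma says that selecting extremes from perturbed values nearly sorts them.

**Lemma 5.** *Let $x_j\in\mathbb R$ and $\omega_j\ge0$ be indexed by a set of size at least $3q$. In rounds $r=1,\dots,q$, two indices $j_r,j_r'$ are removed. Suppose that for every $i$ present at the start of round $r$,*
$$x_{j_r}+\omega_{j_r}\ge x_i-\omega_i,\qquad x_{j_r'}-\omega_{j_r'}\le x_i+\omega_i.$$
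*Let $x_{(r)}$ be the $r$-th largest $x_j$, and let $\Omega$ be the sum of the $q$ largest $\omega_j$. Then $\sum_{r\le q}|x_{j_r}-x_{(r)}|\le8\Omega$. The same bound holds for the $x_{j_r'}$ and the $q$ smallest values.*

*Proof.* At least $q$ indices are never removed, so one of them, $o$, has $q\omega_o\le\Omega$. Put $y_j=x_j-\omega_j$. Among the $r$ indices with largest $y_j$, some $i$ lies outside $\{j_1,\dots,j_{r-1}\}$.

If $i$ is present in round $r$, then $y_i\le x_{j_r}+\omega_{j_r}$. Otherwise $i$ was removed earlier as a lower extreme, and $y_i\le x_o+\omega_o\le x_{j_r}+\omega_{j_r}+2\omega_o$. In both cases,
$$(x_{(r)}-x_{j_r})_+\le(x_{(r)}-y_{(r)})+\omega_{j_r}+2\omega_o.$$
Since $\sum_{r\le q}y_{(r)}\ge\sum_{r\le q}x_{(r)}-\Omega$, these positive parts sum to at most $4\Omega$. The negative parts sum to no more, because $\sum_rx_{j_r}\le\sum_rx_{(r)}$. Replacing $x$ by $-x$ gives the last statement. ∎

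Now consider Algorithm 1.

**Step 1: the class prior need not be known.** On unqueried points, the algorithm's score is a positive multiple of
$$\hat X_j(t)=m^{-1/2}\sum_{l\le t}(\varepsilon_l-\bar\varepsilon_t)G_{jI_l},$$
where $\bar\varepsilon_t$ is the mean of $\varepsilon_1,\dots,\varepsilon_t$. Let $e_j=\max_{t_1\le t\le m}|\hat X_j(t)-X_j(t)|$. Then
$$e_j\le\frac m{t_1}\cdot\max_{t\le m}\Big|\frac1{\sqrt m}\sum_{l\le t}\varepsilon_l\Big|\cdot\max_{t\le m}\Big|\frac1m\sum_{l\le t}G_{jI_l}\Big|.$$
The first factor tends to $R$, and the second is bounded in $L^2$ by Doob's inequality.

For the third factor, cut $\{1,\dots,m\}$ into $M$ consecutive blocks of length at most $\lceil m/M\rceil$. Bound complete blocks using $\|G\|$, and the incomplete block by Cauchy–Schwarz. The average of the third factor over $j$ is then at most
$$\frac{M\|G\|}m+\frac{\lceil m/M\rceil^{1/2}}m\Big(\frac1n\sum_{i,j}G_{ij}^2\Big)^{1/2}.$$
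By (3), its $L^2$ norm is at most $o(1)+CM^{-1/2}$. As $M$ is arbitrary, $\frac1n\sum_j\mathrm Ee_j\to0$.

**Step 2: each window nearly trims the two tails.** Window $k$ contains $q_k=(t_k-t_{k-1})/2$ pairs of queries. Take $R>\kappa/(1-\kappa)$, so that $|A_{k-1}|\ge3q_k$ for large $n$. Lemma 5 applies on $A_{k-1}$ with
$$x_j=X_j(t_k),\qquad\omega_j=\operatorname{osc}_j(t_{k-1},t_k)+e_j.$$
For $k\ge2$, this is because $|\hat X_j(t)-x_j|\le\omega_j$ throughout the window. For $k=1$ we have $|x_j|\le\omega_j$, so the hypotheses hold for any selection.

Let $\Omega_k$ be the corresponding sum. By Hölder's inequality,
$$\frac{\Omega_k}n\le\Big(\frac{q_k}n\Big)^{3/4}\Big(\frac1n\sum_j\operatorname{osc}_j(t_{k-1},t_k)^4\Big)^{1/4}+\frac1n\sum_je_j.$$
Lemma 2 and Step 1 bound the expectation by $CR^{-5/4}+o(1)$. Hence
$$\frac1n\sum_{k\le R}\mathrm E\Omega_k\le CR^{-1/4}+o(1).\tag{10}$$

**Step 3: comparison with the recursion.** Run (1) with tail masses $q_k/n$ in place of $\kappa/(2R)$, obtaining $\tilde\nu_k'$ and $\nu_k'$. These have the same masses as $\tilde\mu_k$ and $\mu_k$. For $t_{k-1}<m\tau\le t_k$, let $b_R'(\tau)$ be the point above which $\tilde\nu_k'$ has mass $(m\tau-t_{k-1})/(2n)$.

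Since $q_k/n\to\kappa/(2R)$, we have $\tilde\nu_k'\to\tilde\nu_k$ in total variation. These measures are symmetric, have positive densities and are dominated by $\mathcal N_{k/R}$. Their upper-tail quantiles therefore converge, and lie between zero and the Gaussian quantiles. It follows that $\|b_R'-b_R\|_1\to0$.

For measures of equal mass, let $W$ be the $L^1$ distance between their distribution functions. It equals the $L^1$ distance between their quantile functions. It depends only on the difference of the measures, and Gaussian convolution does not increase it.

Let $\mu_k^\circ$ be $\tilde\mu_k$ with its $q_k$ largest and $q_k$ smallest points removed. Let $\Theta_k$ be the $L^1$ distance between the quantile functions of $\tilde\mu_k$ and $\tilde\nu_k'$ over the two end intervals of length $q_k/n$. The quantile representation, Lemma 5 and Lemma 3 give, respectively,
$$W(\tilde\mu_k,\tilde\nu_k')=W(\mu_k^\circ,\nu_k')+\Theta_k,$$
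$$W(\mu_k,\mu_k^\circ)\le16\Omega_k/n,$$
$$\mathrm EW(\tilde\mu_k,\tilde\nu_k')\le\mathrm EW(\mu_{k-1},\nu_{k-1}')+o(1).$$
Together these imply
$$\mathrm EW(\mu_k,\nu_k')+\mathrm E\Theta_k\le\mathrm EW(\mu_{k-1},\nu_{k-1}')+16\,\mathrm E\Omega_k/n+o(1).$$
Since $\mu_0=\nu_0'$, summing over $k$ and using (10) gives $\sum_k\mathrm E\Theta_k\le CR^{-1/4}+o(1)$.

**Step 4: the limit.** On the interval $(2(r-1)/m,2r/m]$, define $\beta^+=\sqrt m\,a_{2r-1}$ and $\beta^-=-\sqrt m\,a_{2r}$. For either tail, moving the queried scores to the end of window $k$ costs at most $\Omega_k$ in total. Replacing them by order statistics costs at most $8\Omega_k$. Therefore
$$\|\beta^\pm-b_R'\|_1\le\frac{2n}m\sum_k\Big(\Theta_k+\frac{9\Omega_k}n\Big),$$
and so
$$\limsup_n\mathrm E\|\beta^\pm-b_R\|_1\le CR^{-1/4}.$$

The functions $\beta^\pm$ do not depend on $R$. By the triangle inequality, $(b_R)$ is Cauchy in $L^1$. Call its limit $b$; then $\mathrm E\|\beta^\pm-b\|_1\to0$.

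By (7) and Lemma 2, $\|b_R\|_4$, $\|b\|_4$ and $\mathrm E\|\beta^\pm\|_4^4$ are bounded. The inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ now gives $b_R\to b$ in $L^2$, and $\|\beta^\pm-b\|_2\to0$ in probability.

The step function with values $w_r$ is the cellwise average of $b_{m/2}$, so it also tends to $b$ in $L^2$. This proves (ii). Letting $R\to\infty$ in (9) proves (i). ∎

## Appendix B. Proof of Theorem 2

Let $\bar P=\int(P^O)^{\otimes n}dO$, and let $L$ be its density with respect to $P_0^{\otimes n}$. Put $v_*=1/(2\kappa^2)$. For every scheme,
$$T(n)=\frac1m\sum_{i<j}Y_iY_jG_{ij}.$$
Lemma 4 with $u=0$ and $t=n$ gives $V(n)\to v_*$ in $P_0$-probability. By Lemmas 1 and 2, $T(n)\Rightarrow\mathcal N(0,v_*)$ under $P_0$.

**Step 1: two properties of the alternative.** We show that
$$\limsup_n\mathrm E_0L^2\le e^{\lambda^2v_*},\qquad T(n)\Rightarrow\mathcal N(\lambda v_*,v_*)\ \text{ under }\bar P.\tag{11}$$

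Let $\rho(O)=\mathrm E_0[\psi(S,Z)\psi(OS,Z)]\ge-1$. Then
$$\mathrm E_0L^2=\int(1+\rho(O))^n\,dO\le\int e^{n\rho(O)}\,dO.$$
Expand $\psi(\cdot,z)$ in Hermite polynomials. The constant term vanishes because $P(Z=1)=\pi$. The linear term is $Y\langle\theta,s\rangle$ because $\mathrm E[S\mid Z]=Y\theta$.

Let the columns of $U$ be an orthonormal basis of the subspace, and put $\Gamma=U^\top OU$. In the singular bases of $\Gamma$, Mehler's formula bounds the correlation of components of degree $k$ by $\|\Gamma\|^k$, and different degrees are orthogonal. Hence
$$\rho(O)\le\langle\theta,O\theta\rangle+C_0|\theta|^2\|\Gamma\|^2.$$

For unit vectors $x,y$, we have $\int e^{c\langle x,Oy\rangle}dO\le e^{c^2/(2d)}$ for all real $c$, and consequently $\int e^{d\langle x,Oy\rangle^2/4}dO\le\sqrt2$. The unit sphere of $\mathbb R^{d_0}$ has a $1/4$-net of size at most $9^{d_0}$, and $\|\Gamma\|\le2\max\langle x,\Gamma y\rangle$ over pairs from this net. Thus
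$$\int e^{d\|\Gamma\|^2/16}dO\le\sqrt2\cdot81^{d_0}.$$
Since $n|\theta|^2=O(\sqrt d)$ and $d_0=o(\sqrt d)$, Jensen's inequality gives $\int e^{qC_0n|\theta|^2\|\Gamma\|^2}dO\to1$ for every fixed $q>0$. Hölder's inequality then gives, for every $q'>1$,
$$\limsup_n\mathrm E_0L^2\le\lim_ne^{q'n^2|\theta|^4/(2d)}=e^{q'\lambda^2v_*}.$$
Letting $q'\downarrow1$ proves the first part of (11).

The statistic $T(n)$ is rotation invariant, so for the second part we may work under $P$. Split each inner product along the subspace and its orthogonal complement. The components in the complement are standard Gaussian and independent of the labels. Their contribution converges to $\mathcal N(0,v_*)$, by the null limit in dimension $d-d_0$.

The remaining contribution is $(m\sqrt d)^{-1}\sum_{i<j}\langle\xi_i,\xi_j\rangle$, where $\xi_i=Y_iUU^\top S_i$ has mean $\theta$. Its expectation tends to $\lambda v_*$. For a unit vector $x$, Cauchy–Schwarz gives $\mathrm E\langle x,S\rangle^2\le(3(1+\mathrm E_0\psi^2))^{1/2}$, so $\|\mathrm E\xi_1\xi_1^\top\|\le C$. Its variance is therefore at most
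$$\frac{C(n^3|\theta|^2+n^2d_0)}{m^2d}\to0.$$
This proves (11). Steps 2 to 4 use only (K) and (11).

**Step 2: the likelihood ratio of an adaptive scheme.** Let $\ell(x)=e^{\lambda x-\lambda^2v_*/2}$ and $\ell_M=\min(\ell,M)$. Expanding the square and using (11),
$$\limsup_n\mathrm E_0\big(L-\ell_M(T(n))\big)^2\le\int(\ell-\ell_M)^2\,d\mathcal N_{v_*}.$$
The right side vanishes as $M\to\infty$. Hence $L-\ell(T(n))\to0$ in $P_0$-probability.

Let $\Psi(x)=\log\mathrm E_0e^{xY}$, which equals $x^2/2+O(|x|^3)$ near zero. Define the mean-one $P_0$-martingale
$$\mathcal E_t=\prod_{l\le t}\exp\{\lambda a_l\varepsilon_l-\Psi(\lambda a_l)\}.$$
Since $\max_l|a_l|\to0$ and $V(n)$ is bounded in probability,
$$\max_{t\le n}\big|\log\mathcal E_t-\lambda T(t)+\lambda^2V(t)/2\big|\to0\quad\text{in probability}.\tag{12}$$
In particular, $L-\mathcal E_n\to0$ in probability. Both variables have mean one, and $L$ is uniformly integrable by (11). Thus $\mathrm E_0|L-\mathcal E_n|=2\mathrm E_0(L-\mathcal E_n)_+\to0$. For any $\mathcal F_m$-measurable test $\phi\in[0,1]$, it follows that
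$$\mathrm E_{\bar P}\phi=\mathrm E_0[\phi\,\mathcal E_m]+o(1).\tag{13}$$

**Step 3: bounded information gives bounded power.** Suppose that $\limsup_n\mathrm E_0\phi\le\alpha$ and that $V(m)\le\bar v+o_P(1)$ under $P_0$, for a constant $\bar v$. We show that
$$\limsup_n\mathrm E_{\bar P}\phi\le\Phi(\lambda\sqrt{\bar v}-z_\alpha).\tag{14}$$
We may assume $\bar v\le v_*$. Let $\varrho$ be the first $t\ge m$ with $V(t)\ge\bar v$, or $n$ if there is none. Then $V(\varrho)\to\bar v$ in probability. Lemma 1 and (12) give
$$\mathcal E_\varrho\Rightarrow\mathcal E:=\exp(\lambda\sqrt{\bar v}\,N-\lambda^2\bar v/2).$$
By optional stopping, for any $c>0$,
$$\mathrm E_0[\phi\,\mathcal E_m]=\mathrm E_0[\phi\,\mathcal E_\varrho]\le c\,\mathrm E_0\phi+\mathrm E_0(\mathcal E_\varrho-c)_+.$$
The last term equals $1-\mathrm E_0\min(\mathcal E_\varrho,c)$, so it tends to $\mathrm E(\mathcal E-c)_+$. With $c=\exp(\lambda\sqrt{\bar v}\,z_\alpha-\lambda^2\bar v/2)$, this limit is $\Phi(\lambda\sqrt{\bar v}-z_\alpha)-c\alpha$. Together with (13), this proves (14). Theorem 1(i) now gives part (ii).

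**Step 4: the power of Algorithm 1.** Write $v=v(\kappa)$. By Lemma 4, a one-round scheme has $V(m)\to1/2$, so $v\ge1/2$. The test statistic is a positive multiple of
$$T'=\frac1{\sqrt m}\sum_rw_r(\varepsilon_{2r-1}-\varepsilon_{2r}).$$
By Theorem 1(ii) and Lemma 1, $(T',T(m))\Rightarrow(\sqrt v\,N,\sqrt v\,N)$ under $P_0$.

The $L^2$ convergence of the weights gives $\frac2m\sum_rw_r^2\to v$ and $\max_rw_r^2/m\to0$. By Chebyshev's inequality, $\frac1m\sum_rw_r^2(\varepsilon_{2r-1}-\varepsilon_{2r})^2\to v$ in probability. Lemma 1, applied to the random signs conditionally on the data, gives $p=1-\Phi(T'/\sqrt v)+o_P(1)$.

By (12), $\mathcal E_m$ converges jointly with $T'$ to $e^{\lambda\sqrt vN-\lambda^2v/2}$. This limit has mean one, so $\mathcal E_m$ is uniformly integrable. By (13), the average power tends to
$$\mathrm E\big[\mathbf 1\{N\ge z_\alpha\}\,e^{\lambda\sqrt vN-\lambda^2v/2}\big]=\Phi(\lambda\sqrt v-z_\alpha).$$
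The algorithm sees the features only through inner products. Its power at every $P^O$ therefore equals this average, which proves (i). ∎

**Proof of Remark 1.** We use a second-moment argument in the spirit of Banks et al. (2018). Let $L_O$ be the density of $(P^O)^{\otimes n}$ with respect to $P_0^{\otimes n}$. Then
$$\int\mathrm E_{P^O}\langle\hat e,Oe\rangle^2dO\le\mathrm E_0\Big\|\int(Oe)(Oe)^\top L_O\,dO\Big\|_F\le\Big(\int\langle e,Oe\rangle^2\exp(n\rho(O))\,dO\Big)^{1/2}.$$
The estimates of Step 1 show that $\int\exp(2n\rho(O))\,dO$ is bounded. Also $\int\langle e,Oe\rangle^4dO\le3/d^2$. Cauchy–Schwarz finishes the proof. ∎

## Appendix C. Proof of Theorem 3

**One and two rounds.** By (14), it suffices to bound $V(m)$ under $P_0$. For one round, Lemma 4 gives $V(m)\to1/2$.

For two rounds, let the first batch have size $u$, and pass to a subsequence along which $u/m\to\gamma\in[0,1]$. Let $B$ be the second batch. Applying Lemma 4 to each batch gives
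$$V(m)=\frac{\gamma^2+(1-\gamma)^2}2+\frac1m\sum_{j\in B}X_j(u)^2+o_P(1).$$
If $\gamma\in\{0,1\}$, the middle term is $o_P(1)$ by Lemma 2.

Otherwise let $A$ be the complement of the first batch. This set is $\mathcal F_0$-measurable. By Lemma 3, $\frac1n\sum_{j\in A}\delta_{X_j(u)}$ converges to $(1-\kappa\gamma)\mathcal N_\gamma$, together with its second moment. The set $B$ is a limiting fraction $p_\gamma=\kappa(1-\gamma)/(1-\kappa\gamma)$ of $A$. The middle term is largest when $B$ consists of the largest $|X_j(u)|$, and it then tends to $\gamma(1-\gamma)h(p_\gamma)$. Hence
$$V(m)\le\tfrac12+\gamma(1-\gamma)[h(p_\gamma)-1]+o_P(1),\tag{15}$$
with equality for that choice of $B$. This proves the power bounds.

**Strict inequalities.** The function $\gamma(1-\gamma)[h(p_\gamma)-1]$ is continuous and positive on $(0,1)$. It tends to zero at both ends, since $h(p)\sim2\log(1/p)$ as $p\to0$. Thus $v_2>1/2$, and the supremum is attained at an interior $\gamma$.

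Take the scheme that attains (15) at this $\gamma$. Query half of $B$, reaching time $u'$, and let $B'$ be the other half. The sets $B'$ and $A\setminus B$ are $\mathcal F_u$-measurable and have sizes proportional to $n$. Since $\frac1n\sum_jX_j(u)^2\to\gamma$, with probability tending to one at least half of each set has $|X_j(u)|$ below a fixed constant.

By Lemma 3, there is therefore a $c>0$ such that, with probability tending to one, both of the following hold:

- at least $cn$ points of $B'$ have $|X_j(u')|\le1$;
- at least $cn$ points of $A\setminus B$ have $|X_j(u')|\ge2$.

At time $u'$, exchange $\lfloor cn\rfloor$ points of the first kind for points of the second kind. By Lemma 4 on $(u',m]$, the modified scheme has $V(m)\ge v_2+3c/\kappa-o_P(1)$. Theorem 1(i) then gives $v>v_2$.

**Small label fractions.** We have $p_\gamma\ge\kappa(1-\gamma)$, and $h$ is decreasing. Uniformly in $\gamma$,
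$$\gamma(1-\gamma)h(p_\gamma)\le(2+o(1))\gamma(1-\gamma)\log\frac1{\kappa(1-\gamma)}\le\Big(\frac12+o(1)\Big)\log\frac1\kappa.$$
The choice $\gamma=1/2$ matches this bound, which gives the formula for $v_2$.

The measure $\mathcal N_{k/R}-\tilde\nu_k$ is nonnegative and symmetric, with mass $\kappa(k-1)/R$. For $(k-1)/R<\tau\le k/R$, it follows that $\mathcal N_{k/R}((b_R(\tau),\infty))\le\kappa\tau/2$. Hence $b_R(\tau)\ge\sqrt\tau\,z_{\kappa/2}$, and
$$v\ge\tfrac12z_{\kappa/2}^2=\log(1/\kappa)-O(\log\log(1/\kappa)).$$

For the upper bound, use (6) with the mixture martingale of Robbins and Siegmund (1970),
$$\varphi(\tau,x)=\sqrt{\frac\eta{\tau+\eta}}\exp\frac{x^2}{2(\tau+\eta)},\qquad\eta>0.$$
Put $y(\tau)=b(\tau)^2/(2(\tau+\eta))$ and $c=\log(1/\kappa)+\frac12\log(1+1/\eta)$. Fatou's lemma, along a subsequence where $b_R\to b$ almost everywhere, gives $\int_0^1e^{y(\tau)-c}\,d\tau\le1$. Since $y\le c+e^{y-c}$,
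$$v=\int_0^12(\tau+\eta)y(\tau)\,d\tau\le(1+2\eta)c+2(1+\eta).$$
Taking $\eta=1/\log(1/\kappa)$ completes the proof. ∎

## Appendix D. Proof of Theorem 4

Under $H_0$ the labels are i.i.d. and independent of the pool. Each query selects a new index using only the pool and earlier answers. By induction, $Z_{I_1},\dots,Z_{I_m}$ are i.i.d. The differences $D_r$ are therefore independent and symmetric.

The weights are deterministic. Conditionally on $(|D_r|)_r$, the statistic $\sum_rw_rD_r$ thus has exactly the distribution used to compute $p$. Hence $\Pr(p\le\alpha)\le\alpha$. ∎

## Appendix E. Proof of Theorem 5

The arguments for Theorem 1 and for the average powers used only (K) and (11). It remains to verify (11) for the uniform mixture of the laws $(P^\zeta)^{\otimes n}$.

The density of $P^\zeta$ with respect to $P_0$ is $1+c_nY\langle\zeta,S\rangle$. For independent uniform $\zeta,\zeta'$,
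$$\mathrm E_0L^2\le\mathrm E\,e^{nc_n^2\zeta^\top\Sigma\zeta'}=\prod_i\cosh(nc_n^2\Sigma_{ii})\le e^{n^2c_n^4\|\Sigma\|_F^2/2}\to e^{\lambda^2v_*}.$$

Now fix $\zeta$. Generate each label $Y_i$ under $P^\zeta$, and a null label $Y_i^0$, by thresholding the same uniform variable. Then $\Pr(Y_i\ne Y_i^0\mid S_i)=o(1)$ uniformly. The difference between the two versions of $T(n)$ is $m^{-1}\sum_{i<j}F_{ij}$, where
$$F_{ij}=(Y_iY_j-Y_i^0Y_j^0)K(S_i,S_j).$$
Direct calculation gives $\mathrm EF_{12}=c_n^2\|\Sigma\|_F=\lambda/m$ and $\mathrm EF_{12}^2=o(1)$.

The conditional mean of $F_{12}$ given the first observation is $c_nY_1\langle S_1,\Sigma\zeta\rangle/\|\Sigma\|_F$. Its second moment is at most $Cc_n^2\|\Sigma\|$. This is $o(1/n)$, because (K) with $g=K$ says that $\operatorname{tr}\Sigma^4/\|\Sigma\|_F^4\to0$. The difference therefore has mean tending to $\lambda v_*$ and variance tending to zero, uniformly in $\zeta$. The null limit of $T(n)$ now gives (11).

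Finally, consider bounded i.i.d. coordinates with mean zero and variance one. Hoeffding's inequality bounds $\mathrm EK^8$. The second expression in (2) acquires only a fourth-cumulant term of size $O(1/d)$, so (K) holds. Also $c_n\sup_s\|s\|_1=O(d^{3/4}/\sqrt n)$, which tends to zero when $d=o(n^{2/3})$. ∎
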